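\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\e{\varepsilon}
\def\cA{\mathcal A}
\def\cC{\mathcal C}
\def\cH{\mathcal H}
\def\cS{\mathcal S}
\def\cM{\mathcal M}
\def\bH{\mathbf H}
\def\sP{\mathsf P}
\def\av#1{\langle #1\rangle}

\title{\bf Closed-Loop Stackelberg Stochastic Differential Games:\\ The Limit of Vanishing Commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Closed-loop Stackelberg solutions are in general time-inconsistent. A natural remedy is to let the leader commit only for a time $h$, let the follower respond optimally to every announcement, and send $h$ to zero. L\"u, Ma and Wang showed that an infinitesimal version of this procedure, with linear strategies in a linear-quadratic (LQ) game, yields the feedback Stackelberg solution. We study the limit for nonlinear games with compact control sets and nondegenerate noise, and find that it is in general a different object.

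The follower's control is assumed to split into a part that the leader can detect instantly and a part that she cannot. Under quadratic growth and Slater conditions on the Hamiltonians, we compute the generator of the one-period game, allowing controlled volatility. The leader in effect selects the detectable part, subject to the follower's security level. This gives a new Hamilton--Jacobi--Bellman (HJB) system. For control-independent volatility, under uniform versions of these conditions and a Lipschitz condition, the system is well posed on every finite horizon, and the values of all Markov equilibria with vanishing tolerance converge to its solution.

In that setting, if the leader observes only the state, the limit is the feedback Stackelberg solution, even when she may announce arbitrary path-dependent strategies. If she also observes the noise and uses memoryless strategies with gain at most $K$, then, for control-affine drifts and under convexity and nondegeneracy conditions, the feedback solution is the limit if and only if $Kh\to0$. In a scalar deterministic LQ game, every finite limit of $Kh$ produces its own Riccati system.
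\end{abstract}

\section{Introduction}

This paper concerns a leader--follower game in which announcements bind the leader only for a short time. Let $W$ be an $n$-dimensional Brownian motion, and let $U_1,U_2,U_3$ be nonempty compact convex subsets of Euclidean spaces. The supremum norm is written $\|\cdot\|$. The space $C_b^{1,2}$ consists of the functions on $[0,T]\times\R^n$ that are bounded and continuous together with their derivatives $\partial_t$, $D$ and $D^2$. Generic constants are denoted by $\cC$.

The leader (Player 1) chooses $u\in U_1$. The follower (Player 2) chooses $(v,w)\in U_2\times U_3$; a component is absent when its set is a single point. With $z=(u,v)\in Z:=U_1\times U_2$, the state equation and the costs are
\begin{gather}
dX_s=b(s,X_s,z_s,w_s)\,ds+\sigma(s,X_s,z_s)\,dW_s,\qquad X_t=x\in\R^n,\label{state}\\
\E\Big[\int_t^Tf_i(s,X_s,z_s,w_s)\,ds+g_i(X_T)\Big],\qquad i=1,2.\label{cost}
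\end{gather}
The leader announces a strategy, and the follower minimizes his cost against it. Two meanings of ``closed-loop strategy'' are in use.

\smallskip
{\bf State information.} The control $u_s$ is a functional of the past of $X$. The game with full commitment is analyzed under this structure by Hern\'andez et al.\ \cite{HHHP}.

\smallskip
{\bf Adapted memoryless information.} The control $u_s$ depends on the past of $W$ and on the current state $X_s$. This is the structure of Bensoussan, Chen and Sethi \cite{BCS} and of L\"u, Ma and Wang \cite[(1.6)]{LMW}. To keep the leader's Hamiltonian finite, a bound $K$ is placed on the gain $\partial u/\partial x$; see \cite[Example 1.1]{LMW}.

\subsection{Time-inconsistency and the limiting argument}

A leader who may revise her announcement will usually do so \cite{SC}. Ba\c sar and Haurie \cite{BH} therefore gave her a first-mover advantage in each short period and passed formally to the limit. The result is a pair of HJB equations coupled through a static Stackelberg game, which defines the \emph{feedback Stackelberg solution}; a verification theorem is given in \cite{HS}. The passage to the limit was left open; see \cite{BCCSSY} and the account in \cite{LMW}.

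L\"u, Ma and Wang \cite{LMW} argue that the follower should respond optimally to every closed-loop strategy of the leader. In an LQ game they let the leader perturb a linear feedback on a short interval, and they recover the Riccati system of the feedback solution. This suggests that the feedback solution is what remains of closed-loop leadership when commitment disappears. In their definition, however, the perturbation is fixed before the interval shrinks. A leader who commits for a time $h$ chooses her strategy knowing $h$. We ask what the equilibria of that game converge to.

\subsection{Short commitment and the equilibrium HJB system}

Our answer has four steps. In the first two, the leader observes the paths of $X$ and $\Pi W$, where $\Pi$ is an orthogonal projection. We assume that $v$ can be read from these paths instantly, while $w$ cannot (Assumption \ref{A2}).

\smallskip
{\bf Step 1.} Under growth and Slater conditions on the Hamiltonians, we compute the generator of the one-period game (Theorem \ref{th1}). The volatility may be controlled. The follower chooses $w$ myopically. The leader chooses both $u$ and $v$, subject to one constraint: the follower's Hamiltonian must not exceed, on average, the level that he can secure. This defines the equilibrium HJB system \eqref{HJB}. If the leader cares about $v$ to first order, her Hamiltonian is strictly below the feedback one (Proposition \ref{pr1}).

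\smallskip
{\bf Step 2.} For control-independent volatility, and under a uniform regularity condition, \eqref{HJB} is well posed on any finite horizon and the values of all Markov equilibria converge to its solution, with a rate (Theorems \ref{th2} and \ref{th3}). Under state information, \eqref{HJB} is then the feedback system. This justifies the limiting argument for these nonlinear games, with no restriction on the gain or the memory of the strategies within a period (Corollary \ref{co1}).

\smallskip
{\bf Step 3.} Under adapted memoryless information, again with control-independent volatility, the limit is decided by the product $Kh$ (Theorem \ref{th4}). A regular feedback solution is the limit when $Kh\to0$. For control-affine drifts, under convexity and nondegeneracy conditions, it is the limit only then. If the costs are convex and the players steer independent directions, a regular solution of \eqref{HJB} is the limit when $Kh\to\infty$.

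\smallskip
{\bf Step 4.} We solve two examples (Section \ref{sec5}). In the first, the new value lies strictly between the feedback value and the value of full commitment. The second is the scalar LQ game of \cite[Example 1.1]{LMW}, for which we find the limit at every finite value of $Kh$.

\smallskip
Fixing the perturbation first amounts to taking $Kh\to0$. Our results are thus consistent with the theorems of \cite{LMW}, and they show that the equivalence found there depends on the order of two limits.

There are two technical obstacles. Each period is itself a closed-loop Stackelberg game, whose solutions need not exist or be unique. Also, the follower's cost at a nearly optimal strategy of the leader is only H\"older stable, so a direct Gr\"onwall estimate does not close. We handle the first by estimating the occupation measures of all approximate equilibria. We handle the second by proving that every continuation value is almost affine at scale $\sqrt h$.

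Convergence over the whole horizon is not proved for controlled volatility. The rates are not claimed to be optimal. The stochastic LQ model of \cite{LMW}, with unbounded controls and degenerate noise, is not a special case of our setting.

Section \ref{sec2} formulates the game. Section \ref{sec3} derives the equilibrium system, Section \ref{sec4} states the convergence results, and Section \ref{sec5} gives the examples. The proofs are in Section \ref{sec6}.

\subsection{Literature review on commitment and incentives}

Several ingredients have a history. Optimizing over both players' actions subject to the follower's security level goes back to Germeier \cite{Ger}; for closed-loop and incentive strategies see \cite{BS,ZBC}. In finitely repeated games, Collina, Arunachaleswaran and Kearns \cite{CAK} use a linear program over action pairs, a schedule that postpones the follower's rewards, and a threat. We use the same device inside one period. The weakness of Brownian signals over short periods, and the different role of variance, appear in \cite{SS,FL}. Contracts written on quadratic variation are used in \cite{CPT}. The effect of the leader's gain on the follower's adjoint equation was identified in \cite{PC,BCS}.

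Partitions of the horizon were applied to time-inconsistent control by Yong \cite{Yong}, and Desmettre \cite{Des} proves quantitative convergence of discrete equilibria for time-inconsistent controlled diffusions. H\"ofer, Soner and Y{\i}lmaz \cite{HSY} treat the continuous-time limit of finite-state Nash games. Feng, Hu and Huang \cite{FHH} study an LQ Stackelberg game with local information by a repeated game approach. To our knowledge, the vanishing-commitment limit for nonlinear games with closed-loop announcements, and the threshold in $Kh$, have not been obtained before.

\section{Preliminary}\label{sec2}

\subsection{Formulation of the game with short commitment}

We write $f=(f_1,f_2)$ and $g=(g_1,g_2)$, and similarly for other pairs.

\begin{assumption}\label{A1}
The maps $b,\sigma,\sigma^{-1},f$ are bounded and Lipschitz in all variables, and $g\in C_b^3$.
\end{assumption}

\begin{assumption}\label{A2}
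The map $\Pi\sigma^{-1}b$ does not depend on $w$. For every $(s,x,u)$, the map
$v\mapsto(\sigma\sigma^\top,\Pi\sigma^{-1}b)(s,x,u,v)$ is injective.
\end{assumption}

We call $v$ the \emph{monitored} control and $w$ the \emph{hidden} control. If $\Pi=0$, then $v$ is the part of the follower's control that moves the quadratic variation. If $\Pi=I$, whatever moves the drift is monitored too.

Fix a period $[t,t+h]\subset[0,T]$ and a state $x$. A \emph{play} $\pi$ consists of a filtered probability space with the usual conditions, a Brownian motion $W$ with $W_t=0$, progressively measurable controls, and a solution $X$ of \eqref{state} on the period. Given a bounded Borel continuation cost $\Psi:\R^n\to\R^2$, put
$$
J(\pi)=\E\Big[\int_t^{t+h}f(s,X_s,z_s,w_s)\,ds+\Psi(X_{t+h})\Big]\in\R^2 .
$$
A \emph{response} to a strategy $\alpha$ of the leader is a play in which $u$ is given by $\alpha$. If the closed-loop equation has several solutions, the choice among them is part of the response. We use two classes of strategies.
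\begin{itemize}
\item $\cS_\Pi$ consists of the nonanticipative Borel rules $u_s=\alpha(s,X,\Pi W)$ such that, for every Borel map $\rho:U_1\to U_2\times U_3$, there is a response with $(v_s,w_s)=\rho(u_s)$. If $\Pi=0$ and $\sigma$ is control-independent, every nonanticipative Borel rule qualifies, by Girsanov's theorem.
\item $\cM_K$ consists of the Borel rules $u_s=\alpha(s,W,X_s)$ that are nonanticipative in $W$ and $K$-Lipschitz in $X_s$. Every control process of the follower then determines a unique response.
\end{itemize}

Exact optima need not exist, so we allow a tolerance $\delta\ge0$ per unit time.

\begin{definition}
A response to $\alpha$ is \emph{good} if it minimizes $J_2$, up to $\delta h$, among the responses to $\alpha$. Let $\mathcal R$ assign a good response to each strategy in the class, and let $\alpha^*$ minimize $J_1(\mathcal R(\cdot))$ up to $\delta h$. Then $J(\mathcal R(\alpha^*))$ is called a \emph{$\delta$-outcome} of the one-period game.
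\end{definition}

No rule for breaking ties is imposed, and $\delta$-outcomes exist for every $\delta>0$.

\begin{definition}
Let $h=T/N$ and $t_k=kh$. An \emph{$(h,\delta)$-equilibrium value} is a sequence of bounded Borel maps $V^h_k:\R^n\to\R^2$, $0\le k\le N$, such that $V_N^h=g$ and, for all $k<N$ and $x$, the vector $V_k^h(x)$ is a $\delta$-outcome at $(t_k,x)$ with continuation $V^h_{k+1}$.
\end{definition}

These equilibria are Markov at the revision dates. Within a period, strategies may use all the information that their class allows.

\subsection{Preliminary results}

When $\sigma=\sigma(t,x)$, put $\cA=\frac12\operatorname{Tr}(\sigma\sigma^\top D^2)$, and let $\sP_{s,t}$ be the transition operators of $dX=\sigma\,dW$. The following facts are classical; see \cite[Chapters 1--2]{Fr} and \cite[Chapter IV]{LSU}.

\begin{lemma}\label{heat}
Let Assumption \ref{A1} hold, with $\sigma=\sigma(t,x)$.

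{\rm(i)} For $s<t$, the operator $\sP_{s,t}$ has a positive continuous kernel with a Gaussian upper bound. For bounded Borel $\varphi$, the function $\sP_{s,t}\varphi$ is a classical solution of $(\partial_s+\cA)\sP_{s,t}\varphi=0$, and
$$\|D^j\sP_{s,t}\varphi\|\le\cC(t-s)^{-j/2}\|\varphi\|,\qquad j=1,2.$$

{\rm(ii)} For bounded Borel $G$, the function $Y(t)=\sP_{t,T}g+\int_t^T\sP_{t,s}G(s)\,ds$ has a bounded gradient that is H\"older continuous in $(t,x)$. If $G$ is also H\"older continuous, then $Y\in C_b^{1,2}$ and $(\partial_t+\cA)Y+G=0$.
\end{lemma}

\begin{lemma}\label{gron}
Suppose that $0\le a_k\le A+L\sum_{k<l<N}h(t_l-t_k)^{-1/2}a_l$ for $k_0\le k<N$. Then $a_k\le\cC(L,T)A$ for these $k$.
\end{lemma}

\begin{proof}
Multiply by $e^{-\Lambda(T-t_k)}$, take the maximum over $k$, and use
$\sum_{j\ge1}h(jh)^{-1/2}e^{-\Lambda jh}\le\sqrt{\pi/\Lambda}$ with $\Lambda$ large.
\end{proof}

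\section{Closed-loop equilibrium under vanishing commitment}\label{sec3}

\subsection{Equilibrium HJB system}

A \emph{jet} is a point $y=(t,x,p,q)$, where $p=(p_1,p_2)$ is a pair of vectors and $q=(q_1,q_2)$ is a pair of symmetric matrices. Suppressing $y$, set
$$
H_i(z,w)=\tfrac12\operatorname{Tr}\big(\sigma\sigma^\top(t,x,z)q_i\big)+b(t,x,z,w)\cdot p_i+f_i(t,x,z,w),
\qquad H^\sharp=\max_u\min_{v,w}H_2 .
$$
Thus $H^\sharp$ is the follower's security level. Let $u^\sharp$ attain the maximum.

\begin{definition}\label{reg}
The jet $y$ is \emph{regular}, with constant $c>0$, if the following hold.

{\rm(R1)} For each $z$ there is $r(z)\in U_3$ such that $H_2(z,w)\ge H_2(z,r(z))+c|w-r(z)|^2$ for all $w$. We put $\bH_i(z)=H_i(z,r(z))$.

{\rm(R2)} There is $\hat z\in Z$ such that $\bH_1(z)\ge\bH_1(\hat z)+c|z-\hat z|^2$ for all $z$.

{\rm(R3)} Either $U_2$ is a single point, or $\min_Z\bH_2\le H^\sharp-c$.
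\end{definition}

The second alternative in (R3) says that the leader's action matters to the follower. At a regular jet, with $\mu$ ranging over the probability measures on $Z$, define
\begin{equation}\label{Ham}
\cH_1(y)=\min\Big\{\int\bH_1\,d\mu\ :\ \int\bH_2\,d\mu\le H^\sharp\Big\},\qquad
\cH_2(y)=\min\big\{H^\sharp,\ \bH_2(\hat z)\big\}.
\end{equation}
The \emph{equilibrium HJB system} is
\begin{equation}\label{HJB}
\partial_tV_i+\cH_i(t,x,DV,D^2V)=0,\qquad V_i(T,\cdot)=g_i,\qquad i=1,2.
\end{equation}

\begin{theorem}\label{th1}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $V=(V_1,V_2)\in C_b^{1,2}$ and $t<T$, and suppose that $y=(t,x,DV(t,x),D^2V(t,x))$ is regular. Let $J^h$ be any $\delta_h$-outcome for $\cS_\Pi$ at $(t,x)$ with continuation $V(t+h,\cdot)$, where $\delta_h\to0$. Then
$$
\lim_{h\to0}\frac{J^h-V(t,x)}h=\partial_tV(t,x)+\cH(y).
$$
In particular, $V$ is time-consistent at $(t,x)$, in the sense that $J^h=V(t,x)+o(h)$, if and only if the differential equations in \eqref{HJB} hold at $(t,x)$.
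\end{theorem}

\subsection{Comparison with the feedback Stackelberg equilibrium}

If $U_2$ is a single point, the constraint in \eqref{Ham} is void and $\cH=\bH(\hat z)$. This is the value of the static Stackelberg game between the Hamiltonians. Hence the \emph{feedback Stackelberg system} is \eqref{HJB} with the follower's whole control labelled as hidden. A monitored control changes the system.

\begin{proposition}\label{pr1}
Let Assumption \ref{A1} hold and let $y$ be regular. Let $z^*=(u^*,v^*)$ be such that $v^*$ minimizes $\bH_2(u^*,\cdot)$, as is the case at a static Stackelberg solution. Then $\cH_1(y)\le\bH_1(z^*)$. The inequality is strict if $v^*$ is interior to $U_2$, the pair $\bH$ is differentiable in $v$ at $z^*$, and $\partial_v\bH_1(z^*)\ne0$.
\end{proposition}

\begin{remark}
Take the scalar model of \cite{LMW} with constant coefficients and $D_2\ne0$. In the notation of that paper, along the equilibrium,
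$$
\sigma=\mathbf Cx,\qquad \partial_vH_1=P_1x(B_2+D_2\mathbf C),\qquad\partial_uH_2=P_2x(B_1+D_1\mathbf C).
$$
Suppose these are nonzero at $(t,x)$. Restrict the controls to small intervals around their equilibrium values, and truncate the data away from $(t,x)$. Then $v$ is monitored through the quadratic variation, and the jet is regular. By Theorem \ref{th1} and Proposition \ref{pr1}, in this localized game a leader who sees only the state gains an amount of order $h$ over the feedback solution by committing for a time $h$.
\end{remark}

\section{Global well-posedness and convergence}\label{sec4}

Throughout this section, Assumption \ref{A1} holds and $\sigma=\sigma(t,x)$. We set $q=0$ and omit it, so that \eqref{HJB} reads
$$(\partial_t+\cA)V+\cH(t,x,DV)=0,\qquad V(T,\cdot)=g.$$

A set of jets $(t,x,p)$ is \emph{uniformly regular} if $p$ is bounded on it, its elements are regular with a common constant, and $|\hat z(t,x,p)-\hat z(t,x,p')|\le\cC|p-p'|$ on it. A solution $V\in C_b^{1,2}$ is \emph{regular} if the tube $\{|p-DV(t,x)|\le c\}$ is uniformly regular for some $c>0$.

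\begin{theorem}\label{th2}
Suppose that $\{|p|\le R\}$ is uniformly regular for every $R$. Then, with no restriction on $T$, system \eqref{HJB} has a unique solution in $C_b^{1,2}$, and this solution is regular.
\end{theorem}

\begin{remark}
Here is a class covered by Theorem \ref{th2}. The follower has one control $v$, the drift is affine in $(u,v)$, the set $U_1$ is not a single point, and $f_i=\varphi_i(t,x,u)+\psi_i(t,x,v)$, where the four functions are uniformly strongly convex in the control. The hypothesis then holds whether $v$ is labelled as monitored or as hidden. The results below need regularity only near the solution.
\end{remark}

Write $\|V^h-V\|=\max_k\|V_k^h-V(t_k,\cdot)\|$ and $\e_h=\sqrt h\log(N+1)$. The constants below do not depend on $h$, $\delta$, $K$ or the equilibrium.

\begin{theorem}\label{th3}
Let Assumption \ref{A2} hold, and let $V$ be a regular solution of \eqref{HJB}. For every $\delta\ge0$, every $(h,\delta)$-equilibrium value for $\cS_\Pi$ satisfies
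$$\|V^h-V\|\le\cC(\delta+\e_h)^{1/4}.$$
Such values exist when $h$ is small and $\delta\ge h^{1/5}$.
\end{theorem}

When $\Pi=0$, Assumption \ref{A2} holds with the follower's whole control hidden. This gives the following.

\begin{corollary}\label{co1}
Suppose that the leader observes only the state, and that the feedback Stackelberg system has a regular solution $V^{\rm fb}$. Then every $(h,\delta)$-equilibrium value satisfies $\|V^h-V^{\rm fb}\|\le\cC(\delta+\e_h)^{1/4}$.
\end{corollary}

We turn to the class $\cM_K$, and let the follower have a single control $v$. Denote by $V^{\rm fb}$ a solution of \eqref{HJB} with $v$ labelled as hidden, and by $V^{\rm mon}$ a solution with $v$ labelled as monitored.

\begin{assumption}\label{A3}
The drift is $b=b_0(t,x)+B_1(t,x)u+B_2(t,x)v$, with bounded Lipschitz coefficients. The cost $f$ is $C^2$ in $z$ with bounded second derivatives, and $\partial_v^2f_2\ge cI$ for some $c>0$.
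\end{assumption}

\begin{theorem}\label{th4}
For the class $\cM_K$, there are $(h,\delta)$-equilibrium values for every $\delta>0$. The following hold for all equilibrium values, with $\delta\ge0$.

{\rm(i)} If $V^{\rm fb}$ is a regular solution, then $\|V^h-V^{\rm fb}\|\le\cC(\delta+\e_h+Kh)^{1/4}$.

{\rm(ii)} Let $V^{\rm fb}$ be a regular solution, and let Assumption \ref{A3} hold. Suppose that at one jet $(t_0,x_0,DV^{\rm fb}(t_0,x_0))$ the static Stackelberg solution $z^*$ is interior to $Z$, the matrix $B_2$ is injective, and
$$\partial_uH_2(z^*)\ne0,\qquad\partial_vH_1(z^*)\ne0 .$$
Then, along any sequence of parameters $(h,\delta,K)$ with $h\to0$ and $\delta\to0$,
$$\|V^h-V^{\rm fb}\|\to0\quad\Longleftrightarrow\quad Kh\to0 .$$

{\rm(iii)} Let $V^{\rm mon}$ be a regular solution, and let Assumption \ref{A3} hold. Suppose that $f_1,f_2$ are convex in $z$, and that $B=(B_1,B_2)$ satisfies $|B\xi|\ge c|\xi|$ for all $(t,x,\xi)$. Then
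$$\|V^h-V^{\rm mon}\|\le\cC\big(\delta+h^{1/4}+(Kh)^{-1}\big)^{1/4}.$$
\end{theorem}

The last two conditions in (ii) say that, at one point, each player is affected to first order by the other's action.

\section{Application}\label{sec5}

\subsection{A subsidy game}

A regulator pays a subsidy at rate $u\in[0,3]$, and a firm abates pollution at rate $v\in[0,3]$. Let
$$
dX=(u,v)^\top ds+dW,\qquad f_1=\tfrac12u^2-\theta(s)v,\qquad f_2=\tfrac12v^2-u,\qquad g=0,
$$
where $\theta:[0,T]\to[1,2]$ is Lipschitz and strictly decreasing. The feedback solution is $u=v=0$, with $V^{\rm fb}=0$. When $v$ is monitored, $H^\sharp=0$, and \eqref{Ham} asks us to minimize $f_1$ subject to $v^2\le2u$. This gives $v=(2\theta)^{1/3}$, $u=v^2/2$, and
$$
V_1^{\rm mon}(t)=-\frac32\int_t^T\Big(\frac{\theta^2}2\Big)^{2/3}ds,\qquad V_2^{\rm mon}=0 .
$$
Both solutions are regular. The regulator's cost therefore tends to $0$ under state information, and in $\cM_K$ when $Kh\to0$. It tends to $V_1^{\rm mon}$ in $\cS_I$, and in $\cM_K$ when $Kh\to\infty$.

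With full commitment in $\cS_I$ she does better still. She can pay the constant $\bar u=(\frac1{2T}\int_0^T\theta^2ds)^{1/3}$, demand $v=\theta/\bar u$, and stop paying after a deviation. The firm's running cost is decreasing and has integral zero, so its remaining cost is never positive. An arbitrarily small increase in the payment makes obedience strictly optimal. The regulator's cost thus approaches $-\frac32T\bar u^2$, and Jensen's inequality gives
$$-\tfrac32T\bar u^2<V_1^{\rm mon}(0)<V_1^{\rm fb}(0).$$
So \eqref{HJB} describes neither the precommitted solution nor the feedback solution.

\subsection{The intermediate regime in a scalar LQ game}

Consider the game of \cite[Example 1.1]{LMW}. The state solves $\dot x=Ax+B_1u+B_2v$, the running costs are $\frac12(Q_1x^2+R_1u^2)$ and $\frac12(Q_2x^2+R_2v^2)$, and the terminal costs are $\frac12G_ix^2$. All data are constants, with $B_1B_2\ne0$, $Q_i\ge0$ and $R_i,G_i>0$.

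In each period the leader announces $u=\Theta(s)x+\varphi(s)$, with $|\Theta|\le K$ and $\varphi\in L^2$, and the follower responds optimally. We consider homogeneous equilibria: the announcement is optimal up to $\delta h$ at the initial state $1$, and at the initial state $\xi$ it is $(\Theta,\xi\varphi)$. The values are then $\frac12P_i^h(t_k)\xi^2$. Put $S_i=B_i^2/R_i$ and $m(\kappa)=(e^\kappa-1)/\kappa$, with $m(0)=1$.

\begin{proposition}\label{pr2}
Let $h,\delta\to0$ and $Kh|B_1|\to\kappa\in[0,\infty)$. Then $P^h$ converges to the solution of
\begin{equation}\label{Ric}
\begin{cases}
-\dot P_1=2AP_1+Q_1-S_1P_1^2-2m(\kappa)S_2P_1P_2,&P_1(T)=G_1,\\[2pt]
-\dot P_2=2AP_2+Q_2-2S_1P_1P_2-\frac12m(\kappa)(3-e^\kappa)S_2P_2^2,&P_2(T)=G_2,
\end{cases}
\end{equation}
uniformly on every interval $[t_0,T]\subset[0,T]$ on which this solution exists. System \eqref{Ric} is solvable on $[0,T]$ for all data as above if and only if $\kappa\le\log3$.
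\end{proposition}

For $\kappa=0$, system \eqref{Ric} is the equilibrium Riccati equation of \cite{LMW} for this game.

\section{Proof of the main results}\label{sec6}

\subsection{Proof of Theorem \ref{th1} and Proposition \ref{pr1}}

Fix a regular jet $y$. In this subsection, constants depend only on the data, on $c$, and on a bound for $|p|+|q|$. The map $r$ is continuous, being a unique minimizer. Hence $\bH_1$ is continuous. The function $\bH_2$ is Lipschitz, being a minimum of uniformly Lipschitz functions.

\begin{lemma}\label{static}
Let $\mu$ be a probability measure on $Z$, let $m_i=\int\bH_i\,d\mu$, and let $\eta\ge0$. If $m_2\le H^\sharp+\eta$, then $m_1\ge\cH_1-\cC\eta$. If also $m_1\le\cH_1+\eta$, then $|m_2-\cH_2|\le\cC\sqrt\eta$.
\end{lemma}

\begin{proof}
If $U_2$ is a single point, $\mu$ is feasible in \eqref{Ham}. Otherwise, (R3) shows that $\mu$ becomes feasible when mixed with a minimizer of $\bH_2$ carrying weight $\eta/(\eta+c)$. This proves the first claim.

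For the second, we may assume $\eta\le1$. Put $\hat m_i=\bH_i(\hat z)$. By (R2), the Lipschitz property of $\bH_2$ and Jensen's inequality,
\begin{equation}\label{gap}
m_1-\hat m_1\ge c'(m_2-\hat m_2)^2
\end{equation}
for some $c'>0$. If $\hat m_2\le H^\sharp$, then $\cH=\hat m$, and \eqref{gap} gives the claim.

If $\hat m_2>H^\sharp$, then $\cH_2=H^\sharp$, and we need only bound $d=H^\sharp-m_2$ when it is positive. Mixing $\mu$ with the point $\hat z$, carrying weight $d/(\hat m_2-m_2)<1$, gives a feasible measure. Therefore
$$
\cH_1\le m_1-\frac{d\,(m_1-\hat m_1)}{\hat m_2-m_2}\le\cH_1+\eta-c'd(\hat m_2-m_2)\le\cH_1+\eta-c'd^2 .
$$
This completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr1}]
Since $\bH_2(z^*)\le H^\sharp$, the Dirac mass at $z^*$ is feasible. Under the further hypotheses, move $v^*$ to $v^*-s\,\partial_v\bH_1(z^*)$ with $s>0$ small. This changes $\bH_2$ by $o(s)$. Lemma \ref{static} gives $\cH_1\le\bH_1(z^*)-s|\partial_v\bH_1(z^*)|^2+o(s)$.
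\end{proof}

For a process $\phi$ in a play $\pi$, write $\av{\phi}_\pi=h^{-1}\E\int_t^{t+h}\phi_s\,ds$. We drop the subscript when the play is clear. A one-period game is \emph{$\e$-close to $y$, with offset $\beta\in\R^2$}, if $\max\{\delta,\sqrt h\}\le\e\le1$ and
\begin{equation}\label{close}
\big|h^{-1}J_i(\pi)-\beta_i-\av{H_i(z,w)}_\pi\big|\le\e\qquad\text{for every play $\pi$ and }i=1,2 .
\end{equation}
In that case, a good response $\pi$ and any other response $\pi'$ to the same strategy satisfy
\begin{equation}\label{good}
\av{H_2}_\pi\le\av{H_2}_{\pi'}+3\e .
\end{equation}

\begin{lemma}\label{period}
Let Assumptions \ref{A1} and \ref{A2} hold, and let the one-period game be $\e$-close to $y$ with offset $\beta$. Then every $\delta$-outcome $J$ for $\cS_\Pi$ satisfies
\begin{equation}\label{out}
|h^{-1}J-\beta-\cH(y)|\le\cC\e^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
The proof has three steps.

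{\bf Step 1.} We show that every good response $\pi$ to every strategy satisfies
\begin{equation}\label{accept}
\av{\bH_2(z)}\le H^\sharp+3\e,\qquad\av{|w-r(z)|^2}\le\cC\e .
\end{equation}
Let $\rho(u)$ be a Borel minimizer of $H_2(u,\cdot,\cdot)$. A response with $(v,w)=\rho(u)$ has $\av{H_2}\le H^\sharp$. Since $\bH_2\le H_2$, the first bound follows from \eqref{good}.

For the second, define on the space of $\pi$ the bounded process
$$\vartheta_s=\sigma^{-1}(s,X_s,z_s)\big[b(s,X_s,z_s,r(z_s))-b(s,X_s,z_s,w_s)\big].$$
Change the probability by the density $M=\exp(\int\vartheta\cdot dW-\frac12\int|\vartheta|^2ds)$. Then $W'=W-\int\vartheta\,ds$ is a Brownian motion, and $(W',X,z,r(z))$ is a play $\pi'$. Assumption \ref{A2} gives $\Pi\vartheta=0$, so $\Pi W'=\Pi W$. Thus $\pi'$ is a response to the same strategy. As $\E|M-1|\le\cC\sqrt h$,
$$\av{H_2}_{\pi'}\le\av{\bH_2(z)}_\pi+\cC\sqrt h .$$
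Now \eqref{good} and (R1) give the second bound.

{\bf Step 2.} We construct a strategy all of whose good responses satisfy
\begin{equation}\label{secure}
\av{\bH_1(z)}\le\cH_1+\cC\sqrt\e .
\end{equation}
If $U_2$ is a single point, the constant strategy $\hat z$ does this. Otherwise, put $\eta=c\sqrt\e$. Mix an optimal measure in \eqref{Ham} with a minimizer of $\bH_2$ carrying weight $\sqrt\e$. The resulting measure satisfies
\begin{equation}\label{slack}
\int\bH_2\,d\mu\le H^\sharp-\eta,\qquad\int\bH_1\,d\mu\le\cH_1+\cC\sqrt\e .
\end{equation}
By Carath\'eodory's theorem we may take $\mu$ with at most three atoms. Let $\bar z_s=(\bar u_s,\bar v_s)$ be a step function on $[t,t+h]$ with occupation measure $\mu$, ordered so that $\bH_2(\bar z_s)$ is nonincreasing. Then
\begin{equation}\label{back}
\int_\tau^{t+h}\bH_2(\bar z_s)\,ds\le(t+h-\tau)(H^\sharp-\eta)\qquad\text{for all }\tau\in[t,t+h].
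\end{equation}

Let $\bar\sigma,\bar b$ denote the coefficients evaluated along $X$ and $\bar z$, with any fixed $w$. Writing $[X]$ for the quadratic variation, define
$$
\Xi_s=\Big([X]_s-\int_t^s\bar\sigma\bar\sigma^\top ds',\ \ \int_t^s\Pi\bar\sigma^{-1}(dX-\bar b\,ds')-\Pi W_s\Big).
$$
In every play, the Riemann sums for $\Xi_s$ on the $j$th dyadic partition have $L^2$ error $O(2^{-j/2})$, so they converge almost surely. Hence a single nonanticipative Borel functional of $(X,\Pi W)$ represents $\Xi_s$ in all plays.

The leader plays $\bar u_s$ if $\Xi$ vanishes at all rational times in $(t,s)$, and plays $u^\sharp$ otherwise. She thus switches at $\tau=\inf\{s:\Xi_s\ne0\}\wedge(t+h)$. This rule belongs to $\cS_\Pi$: given $\rho$, solve \eqref{state} with controls $(\bar u,\rho(\bar u))$ up to $\tau$, and with $(u^\sharp,\rho(u^\sharp))$ afterwards.

Take any response. On $[t,\tau]$, both the martingale part and the finite variation part of $\Xi$ vanish. Almost everywhere on this interval we therefore have
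$$
\sigma\sigma^\top=\bar\sigma\bar\sigma^\top,\qquad\Pi\bar\sigma^{-1}=\Pi\sigma^{-1},\qquad\Pi\bar\sigma^{-1}b=\Pi\bar\sigma^{-1}\bar b .
$$
Assumption \ref{A2} gives $v=\bar v$ there. After $\tau$ we have $H_2\ge H^\sharp$. By \eqref{back},
\begin{equation}\label{obey}
\av{H_2}\ge\int\bH_2\,d\mu+\eta\av{1_{\{s>\tau\}}} .
\end{equation}
The obedient play $(\bar z,r(\bar z))$ is a response, and it has $\av{H_2}=\int\bH_2\,d\mu$. So \eqref{good} gives $\av{1_{\{s>\tau\}}}\le3\e/\eta\le\cC\sqrt\e$ for good responses. Together with \eqref{slack}, this proves \eqref{secure}.

{\bf Step 3.} We deduce \eqref{out}, using only \eqref{close}, \eqref{accept} and \eqref{secure}. By \eqref{accept}, good responses satisfy $|\av{H_i}-\av{\bH_i}|\le\cC\sqrt\e$. The leader could have announced the strategy of Step 2, so the equilibrium play satisfies \eqref{secure} with a larger constant. It also satisfies \eqref{accept}. Apply Lemma \ref{static}, with $\eta=\cC\sqrt\e$, to the occupation measure of $z$ in this play. Then \eqref{close} gives \eqref{out}.
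\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
By It\^o's formula, $h^{-1}(J(\pi)-V(t,x))$ is the average of $\partial_tV+H(z_s,w_s)$, with both terms evaluated at the jet of $V$ at $(s,X_s)$. In every play $\E\sup_s|X_s-x|^2\le\cC h$. The derivatives of $V$ are bounded and continuous, so the game is $o(1)$-close to $y$, with offset $h^{-1}V(t,x)+\partial_tV(t,x)$. Lemma \ref{period} applies.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

\begin{lemma}\label{cont}
On a uniformly regular set, $\cH$ is H\"older continuous with exponent $1/4$ in $(t,x,p)$, and Lipschitz in $p$.
\end{lemma}

\begin{proof}
Take two jets at distance $d\le1$, and mark the second by a prime. The functions $H$ and $\bH_2$ and the number $H^\sharp$ change by $O(d)$. Adding the two inequalities (R1) gives
$$2c|r-r'|^2\le(H_2'-H_2)(z,r)-(H_2'-H_2)(z,r').$$
So $r$ and $\bH_1$ change by $O(d^{1/2})$. In the same way, (R2) shows that $\hat z$ changes by $O(d^{1/4})$. If only $p$ varies, the right side above is at most $\cC d|r-r'|$. Then $r$ and $\bH_1$ change by $O(d)$, and so does $\hat z$ by hypothesis.

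The claims for $\cH_2$ now follow from its formula. Those for $\cH_1$ follow from the first part of Lemma \ref{static}, applied at each jet to an optimal measure of the other.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Each $\cH_i$ lies between the minimum and the maximum of $H_i$. Hence $|\cH|\le\cC(1+|p|)$, with a constant independent of $R$. Let $\cH^R$ be $\cH$ composed with the projection of $p$ onto $\{|p|\le R\}$. By Lemmas \ref{heat} and \ref{cont}, the map
$$V\mapsto\sP_{t,T}g+\int_t^T\sP_{t,s}\cH^R(s,\cdot,DV(s,\cdot))\,ds$$
is a contraction in the norm $\sup_te^{-\Lambda(T-t)}(\|V(t)\|+\|DV(t)\|)$ for large $\Lambda$. Its fixed point satisfies
$$\|DV(t)\|\le\cC+\cC\int_t^T(s-t)^{-1/2}\|DV(s)\|\,ds ,$$
with constants independent of $R$. So $DV$ is bounded independently of $R$, and the projection is inactive for large $R$. Applying both parts of Lemma \ref{heat}(ii) gives $V\in C_b^{1,2}$. Every solution in $C_b^{1,2}$ is a fixed point for large $R$, by It\^o's formula, which proves uniqueness.
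\end{proof}

\subsection{Proof of Theorem \ref{th3}}\label{sub63}

\begin{proof}
Let $V^h$ be an equilibrium value. Steps 1 and 2 hold for any class of strategies. For $k<N$ and $s\in[t_k,t_{k+1})$, define
$$
Y(s)=\sP_{s,t_{k+1}}V^h_{k+1},\qquad p_k=DY(t_k),\qquad F_k=h^{-1}\big(V_k^h-Y(t_k)\big).
$$
Iterating, we obtain
\begin{equation}\label{duh}
Y(s)=\sP_{s,T}g+\sum_{k<l<N}h\sP_{s,t_l}F_l,\qquad V_k^h=\sP_{t_k,T}g+\sum_{k\le l<N}h\sP_{t_k,t_l}F_l .
\end{equation}

{\bf Step 1.} We derive an a priori bound. Every play starting at $(t_k,x)$ satisfies
\begin{equation}\label{ito}
h^{-1}\big(J_i(\pi)-Y_i(t_k,x)\big)=\av{f_i+b\cdot DY_i(s,X_s)}_\pi .
\end{equation}
To see this, apply It\^o's formula up to a time $s<t_{k+1}$. Under an equivalent probability, $X$ has no drift, and $Y(s,X_s)$ is a bounded martingale that converges almost surely to $V^h_{k+1}(X_{t_{k+1}})$. Since $\|DY(s)\|$ is integrable in $s$, we may let $s\uparrow t_{k+1}$.

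As $V_k^h(x)$ is the cost of a play, \eqref{ito}, \eqref{duh} and Lemma \ref{heat} give
$$\|F_k\|\le\cC+\cC\sum_{k<l<N}h(t_l-t_k)^{-1/2}\|F_l\| .$$
By Lemma \ref{gron} and \eqref{duh}, $\|F_k\|+\|p_k\|\le\cC$.

{\bf Step 2.} We show that each period is close to a static game. Let $s\in[t_k,t_{k+1})$ and $l\ge k+2$. By Lemma \ref{heat}, the function $\psi=\sP_{s,t_l}F_l-\sP_{t_k,t_l}F_l$ satisfies
$$\|\psi\|\le\frac{\cC h}{t_l-t_k},\qquad\|D^2\psi\|\le\frac{\cC}{t_l-t_k}.$$
The interpolation inequality $\|D\psi\|^2\le\cC\|\psi\|\,\|D^2\psi\|$ and the bound on second derivatives then yield
$$|D\sP_{s,t_l}F_l(x')-D\sP_{t_k,t_l}F_l(x)|\le\cC\,\frac{|x'-x|+\sqrt h}{t_l-t_k}.$$
The term containing $g$ obeys the same bound without the denominator. For $l=k+1$ we use the gradient estimate directly. Summing in \eqref{duh},
$$|DY(s,x')-p_k(x)|\le\cC\big(|x'-x|+\sqrt h\big)\log(N+1)+\cC h(t_{k+1}-s)^{-1/2}.$$
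Insert this in \eqref{ito} and use $\E|X_s-x|\le\cC\sqrt h$. It follows that the game at $(t_k,x)$ is $\e$-close to the jet $(t_k,x,p_k(x))$, with offset $h^{-1}Y(t_k,x)$, whenever $\delta+\cC\e_h\le\e\le1$.

{\bf Step 3.} We prove the following stability statement. If
\begin{equation}\label{cons}
|F_k(x)-\cH(t_k,x,p_k(x))|\le\omega\quad\text{whenever }|p_k(x)-DV(t_k,x)|\le c,
\end{equation}
then $\|V^h-V\|\le\cC(\omega+h^{1/8})$. All costs are bounded, so we may assume that $\omega+h^{1/8}$ is small.

Put $G(t,x)=\cH(t,x,DV(t,x))$, so that $V(t)=\sP_{t,T}g+\int_t^T\sP_{t,s}G(s)\,ds$. The gradient $DV$ is Lipschitz in $x$ and, by interpolation, $\frac12$-H\"older in $t$. Lemma \ref{cont} therefore gives $\|\sP_{t_l,s}G(s)-G(t_l)\|\le\cC h^{1/8}$ for $s\in[t_l,t_{l+1}]$. Comparing with \eqref{duh}, and writing $d_k=\|p_k-DV(t_k)\|$, we obtain
\begin{gather}
V_k^h-V(t_k)=\sum_{k\le l<N}h\sP_{t_k,t_l}\big(F_l-G(t_l)\big)+O(h^{1/8}),\label{err}\\
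d_k\le\cC h^{1/8}+\cC\sum_{k<l<N}h(t_l-t_k)^{-1/2}\|F_l-G(t_l)\| .\notag
\end{gather}
If $d_l\le c$, then $\|F_l-G(t_l)\|\le\omega+\cC d_l$, by \eqref{cons} and Lemma \ref{cont}. Backward induction and Lemma \ref{gron} show that $d_k\le\cC(\omega+h^{1/8})\le c$ for every $k$. Now \eqref{err} proves the statement.

By Step 2 and Lemma \ref{period}, \eqref{cons} holds with $\omega=\cC(\delta+\e_h)^{1/4}$ when this number is small. The estimate of the theorem follows.

{\bf Step 4.} We prove existence by backward induction, with $\delta=h^{1/5}$ and $h$ small. Suppose that $V_l^h$ has been constructed for $l>k$. The bounds above on $Y$ and $d_k$ use only these functions, so $d_k\le c$.

Partition $\R^n$ into countably many Borel cells on which the continuous map $x\mapsto(x,p_k(x))$ varies by at most $h$. Choose one jet in each cell. All games of a cell satisfy \eqref{close} for this jet, with $\e=\cC\e_h$. Use the schedule of Step 2 of Lemma \ref{period} for this jet, and assign the obedient response to the resulting strategy. This response minimizes $\av{H_2}$, by \eqref{obey}, or by (R1) for a constant strategy. It is therefore optimal up to $2\e h$.

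Assign to every other strategy a response that is optimal up to $\e h$. By \eqref{accept} and Lemma \ref{static}, these responses have $\av{H_1}\ge\cH_1-\cC\sqrt\e$. So the cost of the obedient play is a $\cC\sqrt\e$-outcome, and $\cC\sqrt\e\le h^{1/5}$ for small $h$. Its controls are deterministic and the same throughout a cell, so this cost is Borel in $x$.
\end{proof}

\subsection{Proof of Theorem \ref{th4}}

\begin{proof}
We keep the notation of Subsection \ref{sub63} and proceed in five steps.

{\bf Step 1.} We prove existence. Fix a period and a bounded Borel continuation $\Psi$. A strategy in $\cM_K$ and a control process $v$ determine a play from every initial state, and
$\E\sup_s|X^x_s-X_s^{x'}|^2\le\cC(K)|x-x'|^2$.
By Girsanov's theorem, $\E|\psi(X^x_{t+h})|\le\cC(\sP_{t,t+h}|\psi|^2(x))^{1/2}$ in every play. In view of the Gaussian bound, $\Psi$ can therefore be replaced by a Lipschitz function with an arbitrarily small error, uniformly over plays and locally uniformly in $x$.

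Hence $J$ is continuous in $x$, uniformly over strategies and controls. An equilibrium with tolerance $\delta/2$ at one state is thus an equilibrium with tolerance $\delta$ at nearby states. A countable cover of $\R^n$ gives a Borel choice of outcomes, and backward induction completes the construction.

{\bf Step 2.} We prove (i). Here $v$ plays the role of the hidden control, and $r(u)$ is the follower's static best response. Let the period be $\e$-close to a jet in the tube around $V^{\rm fb}$, and take a good response $(X,u,v)$.

On the same space, let $(X',u',v')$ be the response determined by the control process $v'_s=r(u_s)$. The drift is bounded and $\sigma$ is Lipschitz and uncontrolled, so $\E\sup_s|X_s-X'_s|^2\le\cC h^2$. Hence $\av{|u-u'|}\le\cC Kh$. By \eqref{good} and (R1),
$$\av{|v-r(u)|^2}\le\cC(\e+Kh).$$
This is \eqref{accept} with $\e+Kh$ in place of $\e$; its first inequality is automatic when nothing is monitored. A constant strategy gives \eqref{secure}. By Step 3 of Lemma \ref{period}, \eqref{cons} holds with $\omega=\cC(\delta+\e_h+Kh)^{1/4}$ when this is small, which proves (i).

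\smallskip
For the remaining steps we need an expansion. Let Assumption \ref{A3} hold and let $\bar z\in Z$. Let $\bar X$ be the strong solution from $(t,x)$ with the constant control $\bar z$; it is a nonanticipative functional of $W$. In any play, $\sup_s|X_s-\bar X_s|$ is $O(h)$ in $L^2$, and $\sup_s|X_s-x|$ is $O(\sqrt h)$ in $L^2$. With $B=B(t,x)$, it follows that
\begin{equation}\label{exp}
X_s-\bar X_s=h(BI_s+E_s),\qquad I_s=\frac1h\int_t^s(z_{s'}-\bar z)\,ds',\qquad\E\sup_s|E_s|^2\le\cC h .
\end{equation}

{\bf Step 3.} We prove (iii). Here $v$ is monitored and $\bH=H$. Put $\e=\cC(\delta+h^{1/4}+(Kh)^{-1})$ with a large constant; we may assume $\e\le1$. Let the period be $\e$-close to a jet in the tube around $V^{\rm mon}$.

The minimizer $\rho(u)$ of $H_2(u,\cdot)$ is Lipschitz by Assumption \ref{A3}. So every strategy in $\cM_K$ has a response with $v=\rho(u)$, and \eqref{accept} follows. It remains to obtain \eqref{secure} within $\cM_K$. We may assume that $U_2$ is not a single point.

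Let $\bar z=(\bar u,\bar v)$ be the barycenter of the measure in \eqref{slack}, where $\eta=c\sqrt\e$. By convexity,
$$H_2(\bar z)\le H^\sharp-\eta,\qquad H_1(\bar z)\le\cH_1+\cC\sqrt\e .$$
Put $d=u^\sharp-\bar u$. Since $H_2(u^\sharp,\bar v)\ge H^\sharp$, we have $|d|\ge\eta/\cC$. The leader announces
$$u_s=\bar u+\lambda_sd,\qquad\lambda_s=\min\Big\{1,\frac{|X_s-\bar X_s|}{\e h|d|}\Big\}.$$
The gain of this rule is $1/(\e h)\le K$.

In any response, let $\Omega_0=\{\sup_s|E_s|\le\e|d|\}$. Its complement has probability at most $\cC h/\e^3\le\cC\e$. Let $\tau$ be the first time at which $h^{-1}\int_t^s\lambda\,ds'=2\e/c$, and let $\tau=t+h$ if there is no such time.

We argue on $\Omega_0$. The $u$-component of $I_s$ is $h^{-1}(\int_t^s\lambda\,ds')\,d$. For $s>\tau$ we therefore have $|BI_s+E_s|\ge\e|d|$, and so $u_s=u^\sharp$. In this way the state records past deviations, although the strategy has no memory. Next let $s_0=\sup\{s\le\tau:\lambda_s<1\}$. By \eqref{exp}, $|I_{s_0}|\le\cC\e$. Also $\tau-s_0\le2\e h/c$. Thus $|I_\tau|\le\cC\e$.

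Before $\tau$ we use the inequality
$$H_2(u,v)\ge H_2(\bar z)+\partial_vH_2(\bar z)\cdot(v-\bar v)+\tfrac c2|v-\bar v|^2-\cC|u-\bar u| .$$
On $\Omega_0$, its second and fourth terms have integrals $O(\e h)$ over $[t,\tau]$. After $\tau$ we use $H_2\ge H_2(\bar z)+\eta$. This gives
$$
\av{H_2}\ge H_2(\bar z)+\big\langle1_{\Omega_0}\big(\tfrac c2|v-\bar v|^21_{\{s<\tau\}}+\eta1_{\{s>\tau\}}\big)\big\rangle-\cC\e .
$$
The response $v\equiv\bar v$ has $X=\bar X$ and $\av{H_2}=H_2(\bar z)$. By \eqref{good}, good responses satisfy $\av{|z-\bar z|}\le\cC\sqrt\e$, which implies \eqref{secure}. As in Step 2, \eqref{cons} holds with $\omega=\cC\e^{1/4}$, and (iii) follows.

{\bf Step 4.} To prepare for (ii), we show that a gain of order $1/h$ is profitable. Let $H$ and $B$ be taken at the jet in (ii). At $z^*$, put
$$
a=\partial_uH_2,\qquad\Gamma=\partial_v^2H_2,\qquad\ell=B_2\Gamma^{-1}\partial_vH_1,\qquad\Theta=\frac{a\ell^\top}{|a||\ell|} .
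$$
Both $a$ and $\ell$ are nonzero. Let $\kappa>0$ be small. Consider a period that is $\kappa^3$-close to this jet. Suppose that \eqref{exp} holds there with $\bar z=z^*$, with this matrix $B$, and with $\E\sup_s|E_s|^2\le\kappa^6$. The leader announces
$$u_s=\operatorname{Proj}_{U_1}\big(u^*+\kappa h^{-1}\Theta(X_s-\bar X_s)\big),$$
which has gain at most $\kappa/h$.

Write $|\phi|_2=\av{|\phi|^2}^{1/2}$. Since $I$ is bounded and $u^*$ is interior, every response satisfies
\begin{equation}\label{du}
u-u^*=\kappa\Theta BI+O(\kappa|E|),\qquad\text{and hence}\qquad|u-u^*|_2\le\cC\kappa|v-v^*|_2+\cC\kappa^4 .
\end{equation}
The response $v\equiv v^*$ has $z\equiv z^*$. So a good response satisfies $\frac c2|v-v^*|_2^2\le\cC|u-u^*|_2+3\kappa^3$, which gives $|v-v^*|_2\le\cC\kappa$.

For any response with $|v-v^*|_2=O(\kappa)$, we have $|u-u^*|_2=O(\kappa^2)$. Taylor's formula in $u$, \eqref{du} and Fubini's theorem then give
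$$
\av{H_2}=\av{H_2(u^*,v)+\zeta\cdot(v-v^*)}+O(\kappa^3),\qquad\zeta_s=\kappa\,\frac{t+h-s}h\,B_2^\top\Theta^\top a .
$$
The integrand is strongly convex in $v$, and its minimizer is $v_s^\circ=v^*-\Gamma^{-1}\zeta_s+o(\kappa)$. Comparing a good response with the response $v^\circ$, we obtain $|v-v^\circ|_2^2\le\cC\kappa^3$. Therefore every good response satisfies
\begin{equation}\label{gain}
\av{H_1}=H_1(z^*)+\partial_vH_1(z^*)\cdot\av{v-v^*}+O(\kappa^2)=H_1(z^*)-\frac\kappa2|a||\ell|+o(\kappa).
\end{equation}

{\bf Step 5.} We prove (ii). One implication is (i). For the other, suppose that $Kh\ge\kappa_0>0$ and $\|V^h-V\|\to0$ along a subsequence, where $V=V^{\rm fb}$. Since $F_j$ and $G$ are bounded, \eqref{duh} gives, for $k<l\le N$,
$$d_k\le\cC(t_l-t_k)^{-1/2}\|V_l^h-V(t_l)\|+\cC(t_l-t_k)^{1/2}.$$
The first term vanishes when $l=N$. Hence $\max_kd_k\to0$.

The leader can always announce the constant given by the static Stackelberg solution. By \eqref{good} and (R1), the follower's good responses to it are asymptotically his static best response. So the first component of $F_k$ satisfies $F_{k,1}\le G_1(t_k,\cdot)+o(1)$ uniformly.

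Now fix $\kappa\le\kappa_0$ small. For small $h$, the hypotheses of Step 4 hold at all $(t_k,x)$ in a fixed neighborhood $\mathcal O$ of $(t_0,x_0)$. This follows from $d_k\to0$, Step 2 of Subsection \ref{sub63}, \eqref{exp} and the continuity of $B$. Recall that $G_1(t_0,x_0)=H_1(z^*)$. After shrinking $\mathcal O$, \eqref{gain} gives
$$F_{k,1}(x)\le G_1(t_k,x)-\tfrac\kappa4|a||\ell|\qquad\text{for }(t_k,x)\in\mathcal O .$$
By \eqref{err} and the positivity of the kernel of $\sP$, we get $\limsup\,(V^h_{0,1}(x_0)-V_1(0,x_0))<0$. This contradicts $\|V^h-V\|\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{pr2}}

\begin{proof}
Consider one period with $x(t)=1$ and continuation costs $\frac12P_ix^2$, where $(P_1,P_2)$ lies in a compact subset of $(0,\infty)^2$. The follower's problem is strictly convex. His response is characterized by
$$v=-B_2p/R_2,\qquad\dot p=-(A+B_1\Theta)p-Q_2x,\qquad p(t+h)=P_2x(t+h).$$
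Since $Kh$ is bounded, $\|p\|\le\cC\|x\|$. For small $h$, the contraction principle shows that any $u\in L^2$ and any $\Theta$ determine a unique pair $(x,p)$, with $\|x-1\|\le\cC h(1+\av{|u|})$. Taking $\varphi=u-\Theta x$, the leader may therefore choose $u$ and $\Theta$ independently.

We have $h^{-1}(J_1-\frac12P_1)\ge\frac12R_1\av{u^2}-\cC(1+\av{|u|})$. Comparison with $u=0$ shows that $\av{u^2}\le\cC$ for nearly optimal choices. For such $u$,
$$p(s)=P_2L_s+O(h),\qquad L_s=\exp\int_s^{t+h}B_1\Theta\,ds',$$
and consequently
\begin{align*}
h^{-1}(J_1-\tfrac12P_1)&=AP_1+\tfrac12Q_1+\av{P_1B_1u+\tfrac12R_1u^2}-S_2P_1P_2\av{L}+O(h),\\
h^{-1}(J_2-\tfrac12P_2)&=AP_2+\tfrac12Q_2+P_2B_1\av{u}-S_2P_2^2\av{L-\tfrac12L^2}+O(h).
\end{align*}
Here $0<L_s\le\bar L_s:=\exp(K|B_1|(t+h-s))$, with equality for $\Theta=K\operatorname{sgn}B_1$. Near-optimality for the leader thus forces
$$\av{|u+B_1P_1/R_1|^2}\to0,\qquad\av{\bar L-L}\to0 .$$
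So $\av{L}\to m(\kappa)$ and $\av{L^2}\to m(2\kappa)$, uniformly on the compact set. Note that $2m(\kappa)-m(2\kappa)=\frac12m(\kappa)(3-e^\kappa)$. The recursion for $P^h$ is therefore Euler's method for \eqref{Ric}, with local error $o(h)$.

Each equation in \eqref{Ric} has the form $-\dot P_i=Q_i+P_i\,(\cdots)$, so the solution is positive. Its range on $[t_0,T]$ is a compact subset of $(0,\infty)^2$, and convergence follows from the discrete Gr\"onwall inequality.

Finally, $P_1$ is bounded by the solution of a linear equation that does not involve $G_2$. If $\kappa\le\log3$, then $P_2$ is also bounded by the solution of a linear equation, so the solution is global. If $\kappa>\log3$, then $-\dot P_2\ge c'P_2^2-\cC P_2$ with $c'>0$, and $P_2$ blows up inside $(0,T)$ when $G_2$ is large.
\end{proof}

\end{document}
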